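\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sA}{\mathbb{A}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\title{Sharp limits on preconditioning with hard boundary conditions\\
in physics-informed machine learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In physics-informed machine learning, Dirichlet conditions are often imposed by multiplying the model with a function that vanishes on the boundary. We determine how well such a model can be preconditioned. Consider a second-order elliptic equation on a smooth domain in any dimension, with data of frequency at most $K$. For every multiplier and every translation-invariant tangent kernel, linearized gradient descent needs at least order $K^{6/5}$ steps to halve the residual in the worst case. Rescaled Fourier features attain this bound when the multiplier has a boundary layer of width $K^{-2/5}$. The customary multipliers are polynomially worse, however the features are rescaled: a smooth distance function needs $K^2$ steps, a layer one wavelength wide needs $K^3$, and the product multiplier on the $d$-dimensional cube needs at least $K^{2d}$. For sums of $m$ multiplied models, the optimal exponent is exactly $6/(5m)$.
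\end{abstract}

\section{Introduction}

Physics-informed machine learning approximates the solution of a partial differential equation (PDE) by minimizing its residual over a parametric class, such as neural networks or Fourier features \citep{Lag,Rai}. Gradient descent on this loss is often slow. \citet{DR} traced the difficulty to the conditioning of the operator $\cD^*\cD\circ TT^*$, where $\cD$ is the differential operator and $TT^*$ is the integral operator of the tangent kernel. They proposed to design the model so that $TT^*$ nearly inverts $\cD^*\cD$. For the one-dimensional Poisson equation with Fourier features up to frequency $K$ and a boundary penalty, they proved that rescaling the features lowers the condition number from at least $K^4$ to nearly $1$.

A common alternative to the penalty is a \emph{hard} boundary condition. One trains $u_\theta=\eta\,v_\theta$, where the \emph{multiplier} $\eta$ vanishes on the boundary \citep{Lag,SS}. The multiplier carries the geometry, so the same model $v_\theta$ can be used on any domain. \citet[SM B.3]{DR} interpret this as preconditioning too. In an example with three parameters, the best penalty gives condition number $3+2\sqrt2$ and the multiplier $\eta=\sin$ gives $4$. They point out that the value depends on $\eta$. \citet{Xie} studied this dependence in detail, and concluded that the best multiplier has to be found numerically.

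How far can one get by choosing both the multiplier and the rescaling optimally? We answer this question up to constant factors for second-order elliptic equations. The cost we measure is the number of linearized gradient descent steps that halves every residual of frequency at most $K$. Our results are the following.
\begin{itemize}
\item Every multiplier, combined with every translation-invariant tangent kernel, needs at least order $K^{6/5}$ steps (Theorem \ref{thm:lower}). The multiplier may depend on $K$, oscillate and change sign. The kernel may come from arbitrarily many rescaled Fourier features, or from an infinitely wide Fourier feature network.
\item For a boundary layer of width $\delta$, the best possible cost is of order $\delta^{-3}+(K\delta)^2$ (Theorem \ref{thm:width}). Hence, if $\rho$ is a smooth distance function, the multiplier $\eta=\rho/(\rho+K^{-2/5})$ is optimal among all multipliers.
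\item For sums of $m$ multiplied models, as used in domain decomposition, the optimal exponent is $6/(5m)$ (Theorems \ref{thm:lower} and \ref{thm:multi}). A polylogarithmic cost requires, and is achieved with, order $\log K/\log\log K$ multipliers.
\item On the cube, the standard product multiplier needs at least order $K^{2d}$ steps. An explicit replacement needs order $K^{6/5}$ steps in every dimension (Theorem \ref{thm:cube}).
\end{itemize}

\section{Analyzing hard boundary conditions in terms of operator conditioning.}\label{sec:2}

\paragraph{Setting.}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain with smooth boundary. We consider
\begin{equation}\label{eq:pde}
\cD u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\cD$ is a uniformly elliptic operator of second order with real coefficients in $C^\infty(\overline\Omega)$, and we assume that $\cD:H^2\cap H^1_0(\Omega)\to L^2(\Omega)$ is invertible. Examples are the Poisson equation and the Helmholtz equation at a fixed nonresonant wave number. All results of this section also hold for $\cD=\Delta$ on the cube $(0,\pi)^d$. Unmarked norms and inner products of functions are those of $L^2(\Omega)$. The constants $c,C>0$ depend only on $\Omega$ and $\cD$, and in Section \ref{sec:3} also on the distance function.

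A \emph{model with $m$ multipliers} has the form
\begin{equation}\label{eq:model}
u_\theta=\sum_{i=1}^m\eta_i\,v_i(\cdot\,;\theta^{(i)}),\qquad \eta_i\in H^2\cap H_0^1(\Omega).
\end{equation}
The $\eta_i$ are arbitrary fixed real functions, and each \emph{branch} $v_i$ has its own parameters. We assume that the tangent kernel of each branch at initialization is \emph{stationary}, that is,
\begin{equation}\label{eq:stat}
\nabla_\theta v_i(x)^\top\nabla_\theta v_i(y)=\int_{\R^d}e^{\mathrm i\xi\cdot(x-y)}\,dS_i(\xi),
\end{equation}
where $S_i$ is a symmetric positive measure with $\int(1+|\xi|^4)\,dS_i<\infty$. This covers any finite set of features $p_\xi\cos(\xi\cdot x)$, $p_\xi\sin(\xi\cdot x)$, with arbitrary frequencies $\xi$ and arbitrary scalings $p_\xi$. It also covers the infinite-width limit of a smooth multilayer perceptron (MLP) that takes such features as its input \citep{FF}.

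\paragraph{The cost of training.}
Since $u_\theta$ satisfies the boundary condition, the loss is $L(\theta)=\frac12\|\cD u_\theta-f\|^2$. We study gradient descent on the model linearized at its initialization $\theta_0$. This is the \emph{simplified gradient descent} of \citet{DR}, and it is exact for linear models. Let $J$ be the derivative of $\theta\mapsto\cD u_\theta$ at $\theta_0$. The matrix analyzed by \citet{DR} is $\sA=J^*J$. It has the same nonzero spectrum as the operator $\cN=JJ^*$ on $L^2(\Omega)$, which we assume to be nonzero. Writing $e_\xi(x)=e^{\mathrm i\xi\cdot x}$, we have
\begin{equation}\label{eq:N}
\cN=\sum_{i=1}^m\cN_i,\qquad
\langle\cN_i g,g\rangle=\int_{\R^d}\big|\langle \cD(\eta_ie_\xi),g\rangle\big|^2\,dS_i(\xi).
\end{equation}
A step with learning rate $1/\lambda_{\max}(\sA)=1/\|\cN\|$ multiplies the residual by $I-\cN/\|\cN\|$.

Minimizing the condition number $\kappa(\sA)$ alone over $\eta$ would be misleading. On $(-\pi,\pi)$, take $\cD=d^2/dx^2$, the orthonormal Fourier features up to frequency $K$, and $\eta=\sin(\ell x)$. As the integer $\ell$ grows, $2\ell^{-4}\sA\to I$, so $\kappa(\sA)\to1$. Yet this model cannot fit any smooth data. We therefore count the steps needed to fit a prescribed class of data.

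For $K\ge1$, let $E_K$ be the span of the Dirichlet eigenfunctions of $-\Delta$ with eigenvalue at most $K^2$. On $(0,\pi)$ this is the span of $\sin(kx)$, $k\le K$. We define
\begin{equation}\label{eq:nK}
n_K=\min\Big\{n\ge1:\ \big\|(I-\cN/\|\cN\|)^nf\big\|\le\tfrac12\|f\|\ \text{ for all }f\in E_K\Big\},
\end{equation}
with $n_K=\infty$ if there is no such $n$. Thus $n_K$ steps halve every initial residual in $E_K$. The following standard estimates (proved in \textbf{SM} \ref{app:steps}) relate $n_K$ to conditioning.

\begin{lemma}\label{lem:steps}
The following statements hold.
\begin{enumerate}
\item If $g\in H^1_0(\Omega)$, $\|g\|=1$ and $\|\nabla g\|\le K/4$, then $n_K\ge\|\cN\|/(4\langle\cN g,g\rangle)$.
\item Suppose that for every $f\in E_K$ there is a $\theta$ with $\|J\theta-f\|\le\frac14\|f\|$ and $\|\theta\|_2\le\gamma\|f\|$. Then $n_K\le1+8\gamma^2\|\cN\|$.
\item Suppose that there are finitely many parameters and that the hypothesis of (2) holds for some $\gamma$. Then $\kappa(\sA)\ge n_K/3$, even if the zero eigenvalues of $\sA$ are discarded.
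\end{enumerate}
\end{lemma}

\paragraph{A lower bound for all multipliers.}
Our main theorem (proved in \textbf{SM} \ref{app:geom}--\ref{app:lower}) makes no assumption on the shape of the multipliers or on the measures $S_i$.

\begin{theorem}\label{thm:lower}
For every $K\ge1$ and every model with $m$ multipliers,
\begin{equation}\label{eq:lower}
n_K\ \ge\ c\,m^{-6}K^{6/(5m)} .
\end{equation}
More precisely, if $K\ge Cm$, there is a $g\in C_c^\infty(\Omega)$ with $\|g\|=1$, $\|\nabla g\|\le K/4$ and
\begin{equation}\label{eq:slow}
\langle\cN g,g\rangle\le C\,m^6K^{-6/(5m)}\|\cN\|.
\end{equation}
\end{theorem}

By Lemma \ref{lem:steps}(3), every finite model with one multiplier that fits all of $E_K$ to relative accuracy $1/4$ has $\kappa(\sA)\ge cK^{6/5}$. The bounded condition number of \citet[Theorem 3.1]{DR} is therefore out of reach for such models.

The exponent has a simple informal explanation. Suppose that $\eta$ rises from $0$ to $1$ across a layer of width $\delta$. A stationary kernel produces a bump of width $1/K$ equally readily at every location. Next to the boundary, $\eta$ damps this bump by the factor $1/(K\delta)$, so it is learned $(K\delta)^2$ times more slowly than in the interior. This favors a thin layer. However, a stationary kernel that produces smooth functions in the interior also produces them across the boundary. There they pick up the energy $\|\nabla^2\eta\|^2\approx\delta^{-3}$, which limits the learning rate. The two costs balance at $\delta=K^{-2/5}$. The proof shows that no other shape of $\eta$ avoids this conflict.

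\begin{remark}\label{rem:momentum}
Momentum halves the exponent. Consider any method whose residual after $n$ steps is $p_n(\cN)f$, where $p_n$ is a polynomial of degree at most $n$ that does not depend on $f$, with $p_n(0)=1$ and $|p_n|\le1$ on $[0,\|\cN\|]$. To halve every $f\in E_K$, it needs $n\ge cm^{-3}K^{3/(5m)}$. On smooth domains this exponent is attained. The proof is in \textbf{SM} \ref{app:remarks}.
\end{remark}

\begin{remark}\label{rem:finite}
At finite width, the tangent kernel of a Fourier feature MLP is not stationary. If the first-layer weights are i.i.d.\ centered Gaussians, its expectation is stationary, because a translation acts on the features by an orthogonal matrix. Suppose that this expected kernel satisfies the moment condition in (\ref{eq:stat}) and that the multipliers are deterministic. Applying (\ref{eq:slow}) to $\mathbb E\,\cN$ then gives a deterministic $g$ with $\mathbb E\langle\cN g,g\rangle\le Cm^6K^{-6/(5m)}\,\mathbb E\|\cN\|$, at every width and depth.
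\end{remark}

\section{Optimal multipliers and their preconditioners.}\label{sec:3}

We now show that Theorem \ref{thm:lower} is sharp, using linear models with diagonal preconditioners. Let $(\phi_k)_{k\in\Z^d}$ be the real orthonormal Fourier basis of the torus $\T^d=(\R/2\pi\Z)^d$, indexed so that $\phi_k$ and $\phi_{-k}$ are multiples of $\sin(k\cdot x)$ and $\cos(k\cdot x)$ in some order. For $a,\Lambda\ge1$ and a cutoff $K'$, we set
\begin{equation}\label{eq:fourier}
v_\theta=\sum_{|k|\le K'}\sP_{kk}\theta_k\phi_k,\qquad
\sP_{kk}=\big(a^4+a^2|k|^2+\Lambda^{-1}|k|^4\big)^{-1/2}.
\end{equation}
This model has a stationary tangent kernel. For smooth domains we assume, after a dilation, that $\overline\Omega\subset(-\pi,\pi)^d$.

\paragraph{The optimal width of the boundary layer.}
Fix a \emph{smooth distance function}, by which we mean a function $\rho\in C^\infty(\overline\Omega)$ with $\rho>0$ in $\Omega$, and with $\rho=0$ and $\nabla\rho\ne0$ on $\partial\Omega$. Consider the multipliers
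\begin{equation}\label{eq:layer}
\eta_\delta=F(\rho/\delta),\qquad F(t)=\frac t{1+t}\quad\text{or}\quad F(t)=\tanh t .
\end{equation}
The next theorem (proved in \textbf{SM} \ref{app:width}) gives the best possible cost for each width.

\begin{theorem}\label{thm:width}
Let $K\ge1$, $1/K\le\delta\le1$ and $\Lambda=\delta^{-3}+(K\delta)^2$.
\begin{enumerate}
\item Every model $\eta_\delta v$ in which $v$ has a stationary tangent kernel satisfies $n_K\ge c\Lambda$.
\item The model $\eta_\delta v_\theta$, with $v_\theta$ as in (\ref{eq:fourier}), $a=1$ and any $K'\ge CK\sqrt\Lambda$, satisfies $n_K\le C\Lambda$.
\end{enumerate}
In particular, $\delta=K^{-2/5}$ gives $n_K\le CK^{6/5}$.
\end{theorem}

Up to a constant factor, every smooth distance function can be written as $\rho/(1+\rho)$ for another one. The case $\delta=1$ therefore shows that using a fixed smooth distance function as the multiplier costs order $K^2$ steps, even with the best rescaling. Matching the layer to the shortest wavelength, $\delta=1/K$, costs order $K^3$ steps.

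The rescaling also differs from the rule $\sP_{kk}=|k|^{-2}$ suggested by the symbol of $\cD^*\cD$. At the optimal width, (\ref{eq:fourier}) decays like $|k|^{-1}$ up to frequency $K^{3/5}$, and like $|k|^{-2}$ only beyond it. The reason is that dividing by $\eta$ loses one derivative at the boundary.

\paragraph{Several multipliers.}
One multiplier can serve a band of frequencies $[a,b]$ at cost $(b/a)^{6/5}$. Splitting $[1,K]$ into $m$ bands of equal ratio gives the following theorem (proved in \textbf{SM} \ref{app:multi}).

\begin{theorem}\label{thm:multi}
Let $K\ge1$, $m\ge1$ and $\Lambda=2K^{6/(5m)}$. For $1\le i\le m$, set $a_i=K^{(i-1)/m}$ and $\delta_i=K^{-2/(5m)}/a_i$. Let the $i$-th multiplier be $\eta_{\delta_i}$, and let the $i$-th branch be (\ref{eq:fourier}) with $a=a_i$ and any $K'\ge CK\sqrt{m\Lambda}$. Then
\[
n_K\le C\,m\,K^{6/(5m)}.
\]
\end{theorem}

Together with Theorem \ref{thm:lower}, this determines the optimal cost up to a constant for each fixed $m$. The exponent does not depend on the dimension, the domain or the operator.

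\paragraph{The cube.}
On a box, the standard multiplier is a product of one-dimensional factors \citep{Lag}. It vanishes to order $d$ at the vertices, which makes the exponent grow with the dimension. The next theorem (proved in \textbf{SM} \ref{app:cube}) shows that this growth can be avoided, using no frequencies above $K$.

\begin{theorem}\label{thm:cube}
Let $\Omega=(0,\pi)^d$, $\cD=\Delta$ and $K\ge2$.
\begin{enumerate}
\item Let $\eta=\prod_jx_j(\pi-x_j)$ or $\eta=\prod_j\sin x_j$. Every model $\eta v$ in which $v$ has a stationary tangent kernel satisfies $n_K\ge cK^{2d}$.
\item Define $\eta$ by
\begin{equation}\label{eq:cube}
\frac1{\eta(x)}=1+K^{3/5}\bigg(\prod_{j=1}^d\Big(1+\frac1{K\sin x_j}\Big)-1\bigg),
\end{equation}
and let $v_\theta$ be as in (\ref{eq:fourier}) with $a=1$, $\Lambda=K^{6/5}$ and $K'=K$. Then the model $\eta v_\theta$ represents the exact solution for every $f\in E_K$, and $n_K\le CK^{6/5}$.
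\end{enumerate}
\end{theorem}

By Theorem \ref{thm:lower}, the multiplier (\ref{eq:cube}) is optimal up to a constant.

\paragraph{Consequences for existing training strategies.}
Our results bear on two of the strategies that \citet{DR} interpret as preconditioners.

\medskip\noindent
\textbf{Hard versus soft boundary conditions.}
After optimal rescaling, a multiplier can be much worse than a penalty. On $(0,\pi)$, consider the model $u_\theta=\sum_{|k|\le K}(1+k^2)^{-1}\theta_k\phi_k$ and the loss $\frac12\big(\|u_\theta''-f\|^2+u_\theta(0)^2+u_\theta(\pi)^2\big)$. Like the hard-constrained loss, it is equivalent to the squared $H^2$ error. The map $J\theta=(u_\theta'',u_\theta(0),u_\theta(\pi))$ is bounded uniformly in $K$. Each $f\in E_K$ has the sine polynomial $\Delta^{-1}f$ as its solution, so $(f,0,0)=J\theta$ with $\|\theta\|_2\le C\|f\|$. By the proof of Lemma \ref{lem:steps}(2), a bounded number of steps halves the residual. With any single multiplier, at least $cK^{6/5}$ steps are needed.

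\medskip\noindent
\textbf{Domain decomposition.}
The models of \citet{Mos} and \citet{Dol} are sums of networks multiplied by window functions and a boundary factor. If the subnetworks have stationary kernels, these models have the form (\ref{eq:model}). Theorem \ref{thm:lower} then applies however the windows are placed. In particular, suppose that $n_K\le(\log K)^A$ for large $K$. Then either $m\ge\log K$, or $K^{6/(5m)}\le C(\log K)^{A+6}$. In both cases $m\ge c_A\log K/\log\log K$. Conversely, Theorem \ref{thm:multi} with $m=\lceil\log K/\log\log K\rceil$ gives $n_K\le C(\log K)^{11/5}$.

\section{Discussion.}

\paragraph{Summary.}
A hard-constrained model assigns the geometry to a multiplier and the frequency weighting to a kernel. We have shown that this separation has an unavoidable price. One multiplier and a stationary kernel need order $K^{6/5}$ steps at resolution $K$, and $m$ such branches need order $K^{6/(5m)}$. The optimal models are explicit. For one branch, they consist of a boundary layer of width $K^{-2/5}$ and a diagonal rescaling of Fourier features.

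\paragraph{Related Work.}
The conditioning framework and the idea of rescaling Fourier features are taken from \citet{DR}; see also the survey of \citet{DM}. The closest work on multipliers is that of \citet{Xie}. They derive the tangent kernel of the residual of $\eta v$ and compare families of multipliers numerically. \citet{Coo} study how particular multipliers change the Fourier content of a model, and \citet{GAC} learn the width of the multiplier during training. \citet{MZ} and \citet{Tep} prove $H^2$ error bounds for hard-constrained models, and the latter analyze the regularity of $u/\rho$ that we also use. Their bounds concern approximation and sampling, and not the number of training steps. \citet{Rat} and \citet{He} prove ill-conditioning results for given architectures, including ReLU-power networks with constrained boundary values. \citet{Mol} adapt the distribution of Fourier features to the symbol of $\cD$, with a theory that omits boundary terms. We know of no earlier lower bound that holds for all multipliers, and of no earlier determination of an optimal one.

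Multiplicative trial functions go back to Kantorovich \citep{KK}. Weights that rise across a thin strip appear in the weighted spline method of \citet{HRW}. There each spline is normalized by the local size of the weight, so the underlying kernel is not stationary. The $\tanh$ profile is used by \citet{Mos} and \citet{Dol}. The multiplier (\ref{eq:cube}) is built from a regularized harmonic mean of the distances to the faces, in the spirit of the R-function constructions of \citet{SS}. Splitting into frequency bands, as in Theorem \ref{thm:multi}, is the principle behind multilevel preconditioners \citep{BPX}. Lemma \ref{lem:steps} and the polynomial argument of Remark \ref{rem:momentum} are standard in the theory of Landweber iterations \citep{EHN}. The inequalities of Caccioppoli, Plancherel--P\'olya and Hardy that we use are classical.

\paragraph{Limitations and Future Work.}
Our results concern linearized training with exact integrals, in the worst case over $E_K$. Particular right-hand sides can be easier. The upper bounds are for a fixed reduction of the residual and do not assert a geometric rate afterwards. We have not run experiments, and we have not tracked how the constants depend on $d$ or on a wave number. The lower bound does not cover feature learning, dense preconditioners or kernels adapted to the boundary. Indeed, rescaled Dirichlet eigenfunctions solve the Poisson problem on $E_K$ in one step. Our upper and lower bounds differ by a power of $m$, so the number of multipliers needed for a bounded cost remains undetermined. Equations of higher order and domains with reentrant corners are also left open.

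\newpage
\appendix
\begin{center}
{\bf Supplementary material (SM)}
\end{center}

\section{Details for Section \ref{sec:2}}

\subsection{Proof of Lemma \ref{lem:steps}}\label{app:steps}

\begin{proof}
Let $h=1/\|\cN\|$, and let $\Pi_K$ be the orthogonal projection onto $E_K$. The operator $I-h\cN$ is a contraction.

(1) We may assume that $n=n_K$ is finite. Since $\|g-\Pi_Kg\|\le\|\nabla g\|/K\le\frac14$, we have $\|(I-h\cN)^ng\|\le\frac12+\frac14$. Since $(1-t)^n\ge1-nt$ on $[0,1]$,
\[
\tfrac34\ge\langle(I-h\cN)^ng,g\rangle\ge1-nh\langle\cN g,g\rangle .
\]

(2) For $0\le t\le1/h$ we have $t(1-ht)^{2n}\le te^{-2nht}\le1/(2nh)$. As $JJ^*=\cN$, this gives $\|(I-h\cN)^nJ\|^2\le\|\cN\|/(2n)$. Hence
\[
\|(I-h\cN)^nf\|\le\Big(\tfrac14+\gamma\sqrt{\|\cN\|/(2n)}\Big)\|f\|,
\]
which is at most $\frac12\|f\|$ once $n\ge8\gamma^2\|\cN\|$.

(3) Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $\sA$. The component of $f\in E_K$ orthogonal to the range of $J$ has norm at most $\frac14\|f\|$. The other component shrinks at least by the factor $1-1/\kappa$ in each step. Thus $n_K\le1+\kappa\ln4\le3\kappa$.
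\end{proof}

\subsection{Facts about the domain}\label{app:geom}

Let $\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<t\}$, and write $\|w\|_V=\|w\|_{L^2(V\cap\Omega)}$. We denote surface measure by $dy$; for $d=1$ it is the counting measure. There is an $r_0\in(0,1]$ such that the following hold for $0<r\le t\le r_0$ and $w\in H^2\cap H^1_0(\Omega)$.
\begin{itemize}
\item[(G1)] The set $\Omega_t$ can be covered by $Ctr^{-d}$ balls of radius $r$. Every ball of radius $r$ meets $\partial\Omega$ in a set of surface measure at most $Cr^{d-1}$. For $y\in\partial\Omega$, the set $\Omega\cap B(y,r)$ contains a ball of radius $cr$.
\item[(G2)] $\|w\|_{\Omega_r}^2\le Cr^3\big(t^{-3}\|w\|_{\Omega_t}^2+t\,\|\nabla^2w\|_{\Omega_t}^2\big)$.
\item[(G3)] $\|w\|_{H^2}\le C\|\Delta w\|$ and $\|w\|_{H^2}\le C\|\cD w\|$.
\end{itemize}
Property (G1) holds for every bounded Lipschitz domain. For (G2), the rescaled one-dimensional Sobolev inequality gives
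\[
\sup_{(0,t)}|\varphi'|^2\le C\Big(t^{-3}\int_0^t|\varphi|^2+t\int_0^t|\varphi''|^2\Big),
\]
and $\varphi(0)=0$ gives $\int_0^r|\varphi|^2\le r^3\sup|\varphi'|^2$. We apply this along the inward normals and integrate over $\partial\Omega$, using that the Jacobian of normal coordinates is comparable to $1$ on $\Omega_{r_0}$. On the cube, we do this for each face and add the results. Property (G3) is elliptic regularity \citep[Section 6.3]{Evans} together with invertibility. On the cube it follows from the sine expansion.

\subsection{Estimates for a single branch}\label{app:single}

In this subsection we fix one branch, with multiplier $\eta\ne0$, measure $S$ and operator $\cN_i$, and we assume that $\|\cN_i\|\le1$. By (\ref{eq:N}) and the symmetry of $S$, the complexification of $\cN_i$ is $J_iJ_i^*$, where $J_i\omega=\cD\big(\eta\int\omega(\xi)e_\xi\,dS(\xi)\big)$ for complex $\omega\in L^2(S)$. Hence
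\begin{equation}\label{eq:bounded}
\Big\|\cD\Big(\eta\int\omega(\xi)e_\xi\,dS(\xi)\Big)\Big\|\le\|\omega\|_{L^2(S)} .
\end{equation}
For $r>0$ we define
\[
M(r)=\sup_{x\in\R^d}\|\eta\|_{B(x,r)}^2,\qquad
\sigma(r)=\sup_{\xi\in\R^d}S\big(B(\xi,\tfrac1{4r})\big).
\]
Covering a large ball by small ones shows that, for $r\le R$,
\begin{equation}\label{eq:doubling}
M(r)\le M(R)\le C(R/r)^dM(r),\qquad \sigma(r)\le C(R/r)^d\sigma(R).
\end{equation}
Stationarity allows us to test (\ref{eq:bounded}) with a wave packet centered at any point. This gives the first lemma.

\begin{lemma}\label{lem:packet}
There is a constant $C_0$ such that, for all $r>0$ and $x_0,\xi_0\in\R^d$,
\begin{align}
\|\nabla^2\eta\|_{B(x_0,r)}^2&\le C\big(\sigma(r)^{-1}+r^{-4}M(r)\big),\label{eq:smooth}\\
S\big(B(\xi_0,\tfrac1{4r})\big)&\le\frac{C}{|\xi_0|^4M(r)}\qquad\text{if }|\xi_0|\ge C_0/r.\label{eq:decay}
\end{align}
\end{lemma}

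\begin{proof}
Let $V=B(\xi_0,\frac1{4r})$ and $s=S(V)$. It suffices to consider $s>0$. Define
\[
b(x)=\frac1s\int_Ve^{\mathrm i(\xi-\xi_0)\cdot(x-x_0)}\,dS(\xi),\qquad U=\eta\,e_{\xi_0}b .
\]
Apply (\ref{eq:bounded}) with $\omega(\xi)=s^{-1}\mathbf 1_V(\xi)e^{-\mathrm i(\xi-\xi_0)\cdot x_0}$, and then (G3). This gives $\|\Delta U\|^2\le C/s$. We have $|\nabla^jb|\le Cr^{-j}$ for $j\le 2$ and $|U|\le|\eta|$ everywhere. On $B'=B(x_0,2r)$ we also have $|b-1|\le\frac12$.

Let $\psi\in C_c^\infty(B')$ satisfy $0\le\psi\le1$, $\psi=1$ on $B(x_0,r)$ and $|\nabla^j\psi|\le Cr^{-j}$ for $j\le2$. Since $U$ vanishes on $\partial\Omega$, integration by parts gives
\[
\|\psi\nabla U\|^2\le\|\Delta U\|\,\|U\|_{B'}+Cr^{-1}\|\psi\nabla U\|\,\|U\|_{B'} .
\]
Therefore $r^{-2}\|\psi\nabla U\|^2\le C(\|\Delta U\|^2+r^{-4}\|U\|_{B'}^2)$. The function $\zeta=\psi^2/b$ is supported in $B'$ and satisfies $|\zeta|\le2$, $|\nabla\zeta|\le C\psi/r$ and $|\Delta\zeta|\le C/r^2$. By the product rule and (\ref{eq:doubling}),
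\[
\|\Delta(\zeta U)\|^2\le C\big(s^{-1}+r^{-4}M(r)\big).
\]
Now $\zeta U=we_{\xi_0}$, where $w=\psi^2\eta\in H^2\cap H^1_0(\Omega)$ is real. The real part of $e_{-\xi_0}\Delta(we_{\xi_0})$ is $\Delta w-|\xi_0|^2w$. Hence
\[
\|\Delta(\zeta U)\|^2\ge\big\|\Delta w-|\xi_0|^2w\big\|^2
=\|\Delta w\|^2+2|\xi_0|^2\|\nabla w\|^2+|\xi_0|^4\|w\|^2 .
\]
Using (G3) and $w=\eta$ on $B(x_0,r)$, we conclude that
\[
\|\nabla^2\eta\|_{B(x_0,r)}^2+|\xi_0|^4\|\eta\|_{B(x_0,r)}^2\le C\big(s^{-1}+r^{-4}M(r)\big).
\]
Dropping the second term and optimizing over $\xi_0$ gives (\ref{eq:smooth}). Dropping the first term and taking the supremum over $x_0$ gives $(|\xi_0|^4-Cr^{-4})M(r)\le C/s$. This is (\ref{eq:decay}), with $C_0^4=2C$.
\end{proof}

The second lemma bounds the response of the branch to a localized residual in two ways. We write $\cD^*$ for the formal adjoint of $\cD$.

\begin{lemma}\label{lem:response}
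Let $g\in C_c^\infty(\Omega\cap B(y,r))$ be real, with $|\cD^*g|^2\le\Gamma r^{-4-d}$ pointwise. Then
\begin{equation}\label{eq:coarse}
\langle\cN_ig,g\rangle\le C\Gamma\,r^{-4}\sigma(r)M(r).
\end{equation}
If in addition $\int p\,\eta\,\cD^*g\,dx=0$ for every polynomial $p$ of degree at most two, then
\begin{equation}\label{eq:fine}
\langle\cN_ig,g\rangle\le C\Gamma\,\frac{\|\eta\|_{B(y,r)}^2}{M(r)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $z=\eta\,\cD^*g$, extended by zero, and let $\hat z(\xi)=\int ze_{-\xi}\,dx$. By (\ref{eq:N}), $\langle\cN_ig,g\rangle=\int|\hat z|^2dS$. With $X=\Gamma\|\eta\|_{B(y,r)}^2$, we have
\[
\|z\|^2\le r^{-4-d}X,\qquad \|z\|_{L^1}^2\le Cr^{-4}X .
\]
We first show that every positive measure $\mu$ satisfies the Plancherel--P\'olya inequality
\begin{equation}\label{eq:PP}
\int|\hat z|^2d\mu\le Cr^d\|z\|^2\sup_\xi\mu\big(B(\xi,\tfrac1{4r})\big).
\end{equation}
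Let $\psi$ be a translated and dilated standard cutoff that equals $1$ on $B(y,r)$. Then $\hat z=(2\pi)^{-d}\hat z*\hat\psi$, and $|\hat\psi(\xi)|\le Cr^d(1+r|\xi|)^{-d-1}$. By the Cauchy--Schwarz inequality, $|\hat z|^2\le C|\hat z|^2*|\hat\psi|$. Summing over a grid of cubes of side $c/r$ gives $\int|\hat\psi(\xi-\xi')|\,d\mu(\xi)\le Cr^d\sup_\xi\mu(B(\xi,\frac1{4r}))$ for every $\xi'$. Now (\ref{eq:PP}) follows from Fubini's and Plancherel's theorems. Taking $\mu=S$ proves (\ref{eq:coarse}).

For (\ref{eq:fine}), first let $\mu$ be the restriction of $S$ to $\{|\xi|>C_0/r\}$. The intersection of this set with a ball of radius $\frac1{4r}$ is covered by $C$ balls of the same radius with centers in the set. By (\ref{eq:decay}), the supremum in (\ref{eq:PP}) is at most $Cr^4/M(r)$. Hence
\[
\int_{|\xi|>C_0/r}|\hat z|^2dS\le CX/M(r).
\]
Next let $t=2^{-j}C_0/r$ with $j\ge0$, and apply (\ref{eq:decay}) at the scale $r'=2C_0/t\ge r$. The annulus $\{t/2<|\xi|\le t\}$ is covered by $C$ balls of radius $\frac1{4r'}$ with centers in the annulus. Its measure is therefore at most $Ct^{-4}/M(r')\le Ct^{-4}/M(r)$. Expanding $e_{-\xi}$ to second order at $y$ and using the vanishing moments gives $|\hat z(\xi)|\le(r|\xi|)^3\|z\|_{L^1}$. In particular $\hat z(0)=0$, and
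\[
\int_{|\xi|\le C_0/r}|\hat z|^2dS\le C\sum_t(rt)^6\,r^{-4}X\,\frac{t^{-4}}{M(r)}
=\frac{CX}{M(r)}\sum_t(rt)^2\le\frac{CX}{M(r)}.\qedhere
\]
\end{proof}

The third lemma links the two bounds. If the right-hand side of (\ref{eq:coarse}) is not small at a scale $R$, then that of (\ref{eq:fine}) is small, on average over the boundary, at all much finer scales.

\begin{lemma}\label{lem:scales}
Let $0<r\le R\le r_0$ and $0<\tau\le1$. If $R^{-4}\sigma(R)M(R)\ge\tau$, then
\[
\int_{\partial\Omega}\frac{\|\eta\|_{B(y,r)}^2}{M(r)}\,dy\le C\tau^{-2/3}\Big(\frac rR\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $Y=r^{-d}M(r)$. By (\ref{eq:smooth}), the hypothesis and (\ref{eq:doubling}), every ball $B$ of radius $R$ satisfies
\[
\|\nabla^2\eta\|_B^2\le C\tau^{-1}R^{-4}M(R)\le C\tau^{-1}R^{d-4}Y.
\]
The coverings in (G1) now give
\[
\|\nabla^2\eta\|_{\Omega_R}^2\le C\tau^{-1}R^{-3}Y,\qquad
\|\eta\|_{\Omega_t}^2\le CtY\quad\text{for }r\le t\le r_0 .
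\]
Set $\delta=\tau^{1/3}R\le R$, so that $\tau^{-1}R^{-3}=\delta^{-3}$. If $\delta\ge r$, then (G2) with $t=\delta$ yields
\[
\|\eta\|_{\Omega_r}^2\le Cr^3\big(\delta^{-3}\cdot\delta Y+\delta\cdot\delta^{-3}Y\big)\le Cr^3\delta^{-2}Y .
\]
If $\delta<r$, the same bound follows from $\|\eta\|_{\Omega_r}^2\le CrY$. Finally, by Fubini's theorem and (G1),
\[
\int_{\partial\Omega}\|\eta\|_{B(y,r)}^2\,dy\le Cr^{d-1}\|\eta\|_{\Omega_r}^2\le C(r/\delta)^2M(r).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first construct test functions that satisfy the moment conditions for all branches at once.

\begin{lemma}\label{lem:test}
There is a constant $C_1$ with the following property. For any multipliers $\eta_1,\dots,\eta_m$, any $y\in\partial\Omega$ and any $0<r\le r_0$, there is a real $g\in C_c^\infty(\Omega\cap B(y,r))$ with
\[
\|g\|=1,\qquad\|\nabla g\|\le C_1m/r,\qquad|\cD^*g|^2\le Cm^5r^{-4-d},
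\]
such that $\int p\,\eta_i\,\cD^*g\,dx=0$ for all $i$ and all polynomials $p$ of degree at most two.
\end{lemma}

\begin{proof}
There are $q=m\binom{d+2}2$ linear conditions. By (G1), the set $\Omega\cap B(y,r)$ contains $q+1$ disjoint balls $B(x_j,s)$ with $s=crm^{-1/d}\le1$. Fix a real $\varphi\in C_c^\infty(B(0,1))$ of unit $L^2$ norm. The functions $s^{-d/2}\varphi((x-x_j)/s)$ are orthonormal, so some combination $g$ of them with unit norm satisfies all $q$ conditions. Their supports are disjoint and the coefficients have modulus at most one. Hence $\|\nabla g\|\le C/s$ and $|\cD^*g|^2\le Cs^{-4-d}\le Cm^{1+4/d}r^{-4-d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $K\le4C_1m/r_0$, then $K^{1/m}\le C$, and (\ref{eq:lower}) follows from $n_K\ge1$. We therefore assume that $K>4C_1m/r_0$. Multiplying all $S_i$ by a common factor, we may assume that $\|\cN\|=1$, so that $\|\cN_i\|\le1$ for each $i$. Branches with $\eta_i=0$ contribute nothing and are ignored. Set
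\[
Q=\Big(\frac{r_0K}{4C_1m}\Big)^{1/m}>1,\qquad\tau=Q^{-6/5},\qquad r_\ell=r_0Q^{-\ell}\quad(0\le\ell\le m).
\]
Since $(4C_1m/r_0)^{1/m}\le C$, we have $\tau\le CK^{-6/(5m)}$.

For each branch $i$, let $\ell(i)$ be the smallest $\ell\in\{0,\dots,m\}$ with $r_\ell^{-4}\sigma_i(r_\ell)M_i(r_\ell)\ge\tau$. Set $\ell(i)=\infty$ if there is none. There are $m+1$ scales and only $m$ branches, so some $\ell\in\{0,\dots,m\}$ differs from every $\ell(i)$. Fix this $\ell$ and let $r=r_\ell$.

If $\ell(i)<\ell$, we apply Lemma \ref{lem:scales} with $R=r_{\ell(i)}\ge Qr$. Its right-hand side is at most $C\tau^{-2/3}Q^{-2}=C\tau$. Summing over these branches and averaging over the boundary, we find a point $y\in\partial\Omega$ with
\[
\sum_{i:\,\ell(i)<\ell}\frac{\|\eta_i\|_{B(y,r)}^2}{M_i(r)}\le Cm\tau .
\]
If $\ell(i)>\ell$, then $r^{-4}\sigma_i(r)M_i(r)<\tau$ by the definition of $\ell(i)$.

Let $g$ be given by Lemma \ref{lem:test} for this $y$ and $r$. Then $\|\nabla g\|\le C_1m/r_m=K/4$. We apply Lemma \ref{lem:response} with $\Gamma=Cm^5$, using (\ref{eq:fine}) when $\ell(i)<\ell$ and (\ref{eq:coarse}) when $\ell(i)>\ell$. This gives
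\[
\langle\cN g,g\rangle\le Cm^5\cdot m\tau\le Cm^6K^{-6/(5m)},
\]
which is (\ref{eq:slow}). Lemma \ref{lem:steps}(1) then gives (\ref{eq:lower}).
\end{proof}

\subsection{Proof of Remark \ref{rem:momentum}}\label{app:remarks}

\begin{proof}
By Markov's inequality for polynomials, $|p_n'|\le2n^2/\|\cN\|$ on $[0,\|\cN\|]$. Thus $p_n(t)\ge1-2n^2t/\|\cN\|$ on this interval, and $p_n(\cN)$ is a contraction. The proof of Lemma \ref{lem:steps}(1) therefore applies with $2n^2$ in place of $n$. Together with (\ref{eq:slow}), this gives the lower bound for $K\ge Cm$. For smaller $K$ the bound is trivial.

For the upper bound, write $t=\|\cN\|\sin^2\vartheta$ and let
\[
p_n(t)=\frac{\sin((2n+1)\vartheta)}{(2n+1)\sin\vartheta}.
\]
This is a polynomial of degree $n$ in $t$, with $p_n(0)=1$, $|p_n|\le1$ and $tp_n(t)^2\le\|\cN\|/(2n+1)^2$. By the proof of Lemma \ref{lem:steps}(2), it suffices to take $n\ge2\gamma\|\cN\|^{1/2}$. For the model of Theorem \ref{thm:multi}, \textbf{SM} \ref{app:multi} shows that $\gamma\le C$ and $\|\cN\|\le CmK^{6/(5m)}$.
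\end{proof}

\section{Details for Section \ref{sec:3}}

\subsection{One multiplier on one band of frequencies}

In \textbf{SM} B.1--B.3 the domain is smooth. The upper bounds in Theorems \ref{thm:width} and \ref{thm:multi} both follow from the next lemma.

\begin{lemma}\label{lem:band}
Let $1\le a\le1/\delta\le b\le K'$ and $\Lambda=(a\delta)^{-3}+(b\delta)^2$. Let $v_\theta$ be as in (\ref{eq:fourier}).
\begin{enumerate}
\item For every $\theta$, $\|\cD(\eta_\delta v_\theta)\|^2\le C\Lambda\|\theta\|_2^2$.
\item Let $u\in H^4\cap H^1_0(\Omega)$ and $Z\ge0$ satisfy
\begin{equation}\label{eq:band}
\|u\|_{H^j}\le a^{j-2}Z\quad(j=0,1,2),\qquad\|u\|_{H^j}\le b^{j-2}Z\quad(j=3,4).
\end{equation}
Then there is a $\theta$ with $\|\theta\|_2\le CZ$ and $\|\cD(\eta_\delta v_\theta-u)\|\le Cb\sqrt\Lambda\,Z/K'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Parseval's identity, $\|\theta\|_2^2$ is comparable to
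\begin{equation}\label{eq:norm}
a^4\|v_\theta\|_{L^2(\T^d)}^2+a^2\|v_\theta\|_{H^1(\T^d)}^2+\Lambda^{-1}\|v_\theta\|_{H^2(\T^d)}^2 .
\end{equation}

(1) Both profiles satisfy $0\le F\le1$, $|F'|\le1$ and $|F''(t)|\le C(1+t)^{-3}$. Hence
\[
|\nabla\eta_\delta|\le C\delta^{-1},\qquad|\nabla^2\eta_\delta|\le C\delta^{-1}+C\delta^{-2}(1+\rho/\delta)^{-3}.
\]
The function $\rho$ is comparable to the distance to $\partial\Omega$. The trace inequality bounds the integral of $v^2$ over the surface at distance $t$ from $\partial\Omega$ by $C\|v\|\,\|v\|_{H^1}$, uniformly for $t\le r_0$. Integrating in $t$, and using $\rho\ge c$ outside $\Omega_{r_0}$, we get $\int_\Omega(1+\rho/\delta)^{-6}v^2\,dx\le C\delta\|v\|\,\|v\|_{H^1}$. The product rule now gives, for all $v\in H^2(\Omega)$,
\begin{equation}\label{eq:mult}
\|\eta_\delta v\|_{H^2}^2\le C\big(\|v\|_{H^2}^2+\delta^{-2}\|v\|_{H^1}^2+\delta^{-3}\|v\|\,\|v\|_{H^1}\big).
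\end{equation}
For $v=v_\theta$, (\ref{eq:norm}) bounds the right-hand side by $C\big(\Lambda+(a\delta)^{-2}+(a\delta)^{-3}\big)\|\theta\|_2^2$. Since $a\delta\le1$, this is at most $C\Lambda\|\theta\|_2^2$.

(2) We use Hardy's inequality in the form $\|u/\rho\|_{H^j}\le C\|u\|_{H^{j+1}}$, $0\le j\le3$. To verify it, localize near the boundary and choose coordinates in which $\rho=x_d$. Then $u/x_d=\int_0^1\partial_du(x',tx_d)\,dt$. Differentiating under the integral and applying Minkowski's inequality gives the claim, because $\int_0^1t^{-1/2}dt<\infty$.

Write $1/F(t)=1+G(t)/t$. For the two profiles we have $G(t)=1$ and $G(t)=2t/(e^{2t}-1)$, respectively. In both cases $G$ and all its derivatives are bounded on $[0,\infty)$. The function
\[
v=u/\eta_\delta=u+\delta\,G(\rho/\delta)\,u/\rho
\]
therefore satisfies
\[
\|v\|_{H^j}\le C\Big(\|u\|_{H^j}+\sum_{l=0}^j\delta^{1+l-j}\|u\|_{H^{l+1}}\Big),\qquad0\le j\le3 .
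\]
We insert (\ref{eq:band}) and use $a\le1/\delta\le b$, $(a\delta)^{-1}\le\sqrt\Lambda$ and $b\delta\le\sqrt\Lambda$. The result is
\[
\|v\|\le Ca^{-2}Z,\qquad\|v\|_{H^1}\le Ca^{-1}Z,\qquad\|v\|_{H^2}\le C\sqrt\Lambda\,Z,\qquad\|v\|_{H^3}\le Cb\sqrt\Lambda\,Z .
\]
There is an extension operator that is bounded from $H^j(\Omega)$ to $H^j(\R^d)$ for all $j$ simultaneously \citep[Chapter VI]{Stein}. Applying it and then a fixed cutoff, we extend $v$ to $\T^d$ with the same four bounds. Let $v_\theta$ be the Fourier partial sum of $v$ over $|k|\le K'$. By (\ref{eq:norm}), $\|\theta\|_2\le CZ$. Moreover $\|v-v_\theta\|_{H^j(\T^d)}\le C(K')^{j-3}b\sqrt\Lambda\,Z$ for $j\le2$. Since $\delta K'\ge1$, (\ref{eq:mult}) gives $\|\eta_\delta(v-v_\theta)\|_{H^2}\le Cb\sqrt\Lambda\,Z/K'$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:width}}\label{app:width}

\begin{proof}
We begin with statement (2). Let $f\in E_K$ and $u=\cD^{-1}f$. We have $\|\nabla f\|\le K\|f\|$ and $\|\Delta f\|\le K^2\|f\|$. By (G3) and elliptic regularity,
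\begin{equation}\label{eq:reg}
\|u\|_{H^{2+j}}\le C\|f\|_{H^j}\le CK^j\|f\|,\qquad j=0,1,2 .
\end{equation}
Thus (\ref{eq:band}) holds with $a=1$, $b=K$ and $Z=C\|f\|$. By Lemma \ref{lem:band}, $\|\cN\|\le C\Lambda$, and for $K'\ge CK\sqrt\Lambda$ the hypothesis of Lemma \ref{lem:steps}(2) holds with $\gamma=C$. Hence $n_K\le C\Lambda$.

We turn to statement (1), and normalize $\|\cN\|=1$. If $K\le4C_1/r_0$, then $\Lambda\le2K^3\le C$ and there is nothing to prove. Otherwise, fix any $y\in\partial\Omega$ and take $g$ from Lemma \ref{lem:test} with $r=4C_1/K$. On $B(y,r)$ we have $\eta_\delta\le Cr/\delta$. On a fixed interior ball we have $\eta_\delta\ge c$, so $M(r)\ge cr^d$. Now (\ref{eq:fine}) gives $\langle\cN g,g\rangle\le C(r/\delta)^2$, and Lemma \ref{lem:steps}(1) gives $n_K\ge c(K\delta)^2$.

It remains to show that $n_K\ge c\delta^{-3}$. Since $n_K\ge1$, we may assume that $\delta$ is below a small constant. The set $\{\delta\le\rho\le2\delta\}$ has volume at least $c\delta$. On it $|F''(\rho/\delta)|\ge c$ and $|\nabla\rho|\ge c$, so $|\nabla^2\eta_\delta|\ge c\delta^{-2}-C\delta^{-1}$. Therefore $\|\nabla^2\eta_\delta\|^2\ge c\delta^{-3}$. Cover $\Omega$ by $C$ balls of radius $r_0$ and apply (\ref{eq:smooth}) to each. This gives $c\delta^{-3}\le C(\sigma(r_0)^{-1}+1)$, and hence $\sigma(r_0)\le C\delta^3$. Now take $g$ from Lemma \ref{lem:test} with $r=r_0$, so that $\|\nabla g\|\le K/4$. By (\ref{eq:coarse}), $\langle\cN g,g\rangle\le C\delta^3$, and Lemma \ref{lem:steps}(1) completes the proof.
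\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}\label{app:multi}

\begin{proof}
Let $b_i=K^{i/m}$. Then $1\le a_i\le1/\delta_i\le b_i$ and $(a_i\delta_i)^{-3}=(b_i\delta_i)^2=K^{6/(5m)}$. Thus Lemma \ref{lem:band} applies to each branch with the stated $\Lambda$. Its first part and the Cauchy--Schwarz inequality give $\|\cN\|\le Cm\Lambda$.

Let $f\in E_K$ and $u=\cD^{-1}f$. If $m=1$, set $u_1=u$. Otherwise split $u=\sum_iu_i$ with
\[
u_1=\Pi_{b_1}u,\qquad u_i=(\Pi_{b_i}-\Pi_{a_i})u\quad(1<i<m),\qquad u_m=u-\Pi_{a_m}u ,
\]
where $\Pi_t$ is the orthogonal projection onto $E_t$. We claim that $u_i$ satisfies (\ref{eq:band}) on the band $[a_i,b_i]$, with $Z_i=C\|\Delta u_i\|$ for $i<m$ and $Z_m=C\|f\|$.

For $j\le2$ and $i=1$, this follows from (G3), since $a_1=1$. For $j\le 2$ and $i>1$, it follows from (G3) and the fact that $u_i$ involves only eigenvalues above $a_i^2$. For $j=3,4$ and $i<m$, we have $\Delta u_i\in E_{b_i}$, so the claim follows as in (\ref{eq:reg}). For $j=3,4$ and $i=m$, we combine (\ref{eq:reg}) with $\|\Pi_{a_m}u\|_{H^j}\le Ca_m^{j-2}\|\Delta u\|$.

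The functions $\Delta u_i$ are orthogonal, so $\sum_iZ_i^2\le C\|f\|^2$. Lemma \ref{lem:band}(2) yields parameters $\theta=(\theta^{(i)})_i$ with $\|\theta\|_2\le C\|f\|$ and
\[
\|J\theta-f\|\le\frac{CK\sqrt\Lambda}{K'}\sum_iZ_i\le\frac{CK\sqrt{m\Lambda}}{K'}\|f\|\le\tfrac14\|f\| .
\]
Lemma \ref{lem:steps}(2) now gives $n_K\le Cm\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cube}}\label{app:cube}

\begin{proof}
We first prove statement (1). We may assume that $\|\cN\|=1$ and $r=4C_1/K\le r_0$. Take $g$ from Lemma \ref{lem:test} at the vertex $y=0$. On $\Omega\cap B(0,r)$ we have $|\eta|\le Cr^d$, while $M(r)\ge cr^d$. By (\ref{eq:fine}), $\langle\cN g,g\rangle\le Cr^{2d}$, and Lemma \ref{lem:steps}(1) gives the claim.

For statement (2), write $s_j=\sin x_j$ and $\delta=K^{-2/5}$, so that $K^{3/5}=\delta K$. Clearing denominators in (\ref{eq:cube}) gives
\[
\eta=\frac{\prod_js_j}{\prod_js_j+\delta K\big(\prod_j(s_j+1/K)-\prod_js_j\big)} .
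\]
The denominator is at least $\delta K^{1-d}$ on $\overline\Omega$. Hence $\eta$ is smooth on $\overline\Omega$, vanishes on $\partial\Omega$ and satisfies $0\le\eta\le1$. In the rest of the proof, Sobolev norms of trigonometric polynomials are taken on $\T^d$. Recall that $\|\theta\|_2^2$ is comparable to $\|v_\theta\|_{H^1}^2+K^{-6/5}\|v_\theta\|_{H^2}^2$.

\emph{Step 1: the largest eigenvalue.}
Fix $j$. We have $\eta=s_j/(\alpha s_j+\beta)$, where
\[
\alpha=1+\delta K(P-1)\ge1,\qquad\beta=\delta P\ge\delta,\qquad P=\prod_{l\ne j}\Big(1+\frac1{Ks_l}\Big)
\]
do not depend on $x_j$. Differentiating,
\[
\partial_j\eta=\frac{\beta\cos x_j}{(\alpha s_j+\beta)^2},\qquad
\partial_j^2\eta=-\frac{\beta s_j}{(\alpha s_j+\beta)^2}-\frac{2\alpha\beta\cos^2x_j}{(\alpha s_j+\beta)^3}.
\]
Thus $|\partial_j\eta|\le1/\delta$, and the first term of $\partial_j^2\eta$ has modulus at most $1/4$. In the second term we use $\cos^4x_j\le|\cos x_j|$ and substitute $s_j$ on each half of $(0,\pi)$. This gives
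\[
\int_0^\pi|\partial_j^2\eta|^2dx_j\le C\Big(1+\frac\alpha{\beta^3}\Big)
\le C\delta^{-3}+C\delta^{-2}\sum_{l\ne j}\frac K{1+Ks_l},
\]
where the last step uses $P\ge1$ and $1-1/P\le\sum_{l\ne j}(1+Ks_l)^{-1}$.

Let $v$ have frequencies $|k|\le K$. Apply the Cauchy--Schwarz inequality to its Fourier series in one or in two variables, and integrate over the remaining variables, denoted by $x'$ and $x''$. Since $\sum_{|k_j|,|k_l|\le K}(1+k_j^2+k_l^2)^{-1}\le C\log K$, we obtain
\[
\int\sup_{x_j}|v|^2dx'\le C\|v\|_{H^1}^2,\qquad\int\sup_{x_j,x_l}|v|^2dx''\le C\log K\,\|v\|_{H^1}^2 .
\]
We also have $\int_0^\pi K(1+K\sin t)^{-1}dt\le C\log K$. Combining these estimates,
\[
\|v\,\partial_j^2\eta\|^2\le C\big(\delta^{-3}+\delta^{-2}\log^2K\big)\|v\|_{H^1}^2\le CK^{6/5}\|v\|_{H^1}^2 .
\]
The product rule gives $\|\Delta(\eta v)\|^2\le C\big(\|v\|_{H^2}^2+K^{6/5}\|v\|_{H^1}^2\big)$. Hence $\|\cN\|\le CK^{6/5}$.

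\emph{Step 2: division by a sine.}
Let $p$ be a trigonometric polynomial with frequencies $|k|\le K$ that is odd in $x_j$. We have
\[
\frac{\sin(nx)}{\sin x}=\sum_{|l|<n,\ n-l\text{ odd}}e^{\mathrm ilx}.
\]
Hence $p/s_j$ is again a trigonometric polynomial with frequencies $|k|\le K$, and it keeps any parity that $p$ has in the other variables. Fix the frequencies $k'$ in the other variables, and let $c_n$ be the corresponding coefficient of $\sin(nx_j)$ in $p$. For $q\ge0$, the weight $w_n=(1+|k'|^2+n^2)^{q/2}$ is nondecreasing in $n\ge0$. The dual Hardy inequality $\sum_{l\ge1}(\sum_{n\ge l}z_n)^2\le4\sum_nn^2z_n^2$ for $z_n\ge0$ \citep[Chapter IX]{HLP} gives
\[
\sum_{l\in\Z}w_{|l|}^2\Big(\sum_{n>|l|}|c_n|\Big)^2\le8\sum_{n\ge1}n^2w_n^2|c_n|^2 .
\]
Summing over $k'$, we conclude that $\|p/s_j\|_{H^q}\le C\|p\|_{H^{q+1}}$.

\emph{Step 3: exact representation.}
Let $f\in E_K$ and $u=\Delta^{-1}f$. Then $u$ is a trigonometric polynomial with frequencies $|k|\le K$ that is odd in every variable, and $\|u\|_{H^q}\le CK^{q-2}\|f\|$ for $2\le q\le d+2$. Expanding the product in (\ref{eq:cube}),
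\[
v:=\frac u\eta=u+\delta\sum_{\emptyset\ne I\subset\{1,\dots,d\}}K^{1-|I|}\,\frac u{\prod_{j\in I}s_j}.
\]
Apply Step 2 once for each $j\in I$. It shows that $v$ has frequencies $|k|\le K$, so $v=v_\theta$ for some $\theta$. For $q=1,2$, it also bounds the $H^q$ norm of each term of the sum by $CK^{1-|I|}\|u\|_{H^{q+|I|}}\le CK^{q-1}\|f\|$. Hence $\|v\|_{H^1}\le C\|f\|$ and $\|v\|_{H^2}\le CK^{3/5}\|f\|$. Thus $J\theta=f$ with $\|\theta\|_2\le C\|f\|$. Step 1 and Lemma \ref{lem:steps}(2) give $n_K\le CK^{6/5}$.
\end{proof}

\end{document}
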